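\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\s}{\underline{s}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\uK}{\underline{K}}
\newcommand{\ual}{\underline{\alpha}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Evaluating the spectral signal detection threshold \\
of an arbitrary variance profile in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
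\maketitle

\begin{abstract}
A sample eigenvalue is evidence of signal when it exceeds the largest value that noise alone produces in the high-dimensional limit. Leeb showed that this threshold, and the Stieltjes transform beyond it, can be evaluated by Newton's method when the matrix of noise variances has rank one. For general noise the threshold is known to be the value of a semidefinite program, for which the standard iteration bounds grow with the dimension.

We remove the rank assumption and prove iteration bounds that do not depend on the data. For every variance profile, $\lceil 12\ln(8/\epsilon)\rceil$ steps of a Newton-type method give the threshold to relative accuracy $\epsilon$. For connected profiles the convergence is eventually superlinear. We also give an explicit, doubly exponential error bound for the Stieltjes transform and its derivative. A second method tolerates inexact linear solves. It finds the threshold of any profile in time linear in the size of the input, up to a factor polylogarithmic in the dimension and $1/\epsilon$. It also applies to Gaussian noise with arbitrary correlations, where it takes $O(\log(1/\epsilon))$ steps in every dimension.
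\end{abstract}

\section{Introduction}

Many statistical methods decide how much of a data matrix is signal by comparing its spectrum with that of pure noise. The basic example is Johnstone's spiked model \cite{johnstone}. One observes the sum of a low-rank matrix and a $k$-by-$l$ noise matrix $\N$, whose entries are independent Gaussians of variance $1/l$. As $k,l\to\infty$ with $k/l\to\gamma$, the top eigenvalue of $\N\N^T$ tends to $(1+\sqrt\gamma)^2$. Sample eigenvalues beyond this point come from the signal. The Stieltjes transform of the noise spectrum at those eigenvalues determines the signal strengths, the accuracy of the sample singular vectors, and the optimal shrinkage \cite{bgn,optshrink}.

Following \cite{leeb}, we call the right endpoint $\lambda^*$ of the limiting noise spectrum the \emph{spectral signal detection threshold (SSDT)}. Once the noise variances are unequal, it has in general no closed form. Leeb \cite{leeb} gave provably convergent algorithms for $\lambda^*$ and for the Stieltjes transform when the variances have the separable form $a_ib_j$. His analysis reduces the problem to one scalar equation. That reduction is not available when the variances depend jointly on the row and the column, as they do for count data or unevenly missing entries. We show that the threshold can still be computed quickly in these cases.

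\subsection{This paper's contributions}

Consider a variance profile with $p$ classes of rows and $n$ classes of columns. We strengthen the results of \cite{leeb} in three ways. The precise statements are Theorems \ref{thm-main} and \ref{thm-corr}.

First, we allow any profile, and we bound the number of iterations explicitly. At most $\lceil 12\ln(8/\epsilon)\rceil$ steps give $\lambda^*$ to relative accuracy $\epsilon$, whatever the dimensions, variances, class proportions and aspect ratio. At any $\lambda>\lambda^*$, $m$ Newton steps give the Stieltjes transform and its derivative with relative error at most $2(\lambda^*/\lambda)^{2^m-1}$. A step costs $O((p+n)r^2)$ operations for a profile of rank $r$. For $r=1$ we thus keep the linear cost of \cite{leeb}. We also keep an $O(\log\log(1/\epsilon))$ iteration count on each fixed problem.

Second, we compute $\lambda^*$ for a profile of any rank in time nearly linear in the size of the input. The dependence on $1/\epsilon$ is polylogarithmic, and no condition number appears.

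Third, we treat Gaussian noise with an arbitrary covariance. The number of steps is again logarithmic in $1/\epsilon$ and independent of the dimension. The method can be run with $\epsilon^{-1/4}$ matrix products and applications of the covariance, up to logarithmic factors.

The main tool for variance profiles is Proposition \ref{prop-bracket}. It says that two linear solves at an approximate solution of the master equations reveal the remaining distance to the threshold, up to an absolute constant factor.

\subsection{Relation to prior work}

The closest work is \cite{leeb}, whose two problems we adopt. It proves that nested Newton iterations converge, with a quadratic local rate, but gives no bound on the number of iterations that is uniform in the data. Methods for one-sided weights appear in \cite{dobriban,dobribanowen}. For general profiles, upper bounds on the edge are proved in \cite{erdosmuhl}, and convergence of the operator norm is studied in \cite{cheliotis}.

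Lehner \cite{lehner} expressed the edge of a very general model as a finite-dimensional minimization. Parmaksiz and van Handel \cite{pvh} obtained corresponding formulas for singular values, including arbitrary variance profiles. Kunisky \cite{kunisky} wrote Lehner's formula as a semidefinite program. In dimension $d$, the standard interior point bound for such a program is of order $\sqrt d\log(1/\epsilon)$ iterations. Jadbabaie, Saberi and Sra \cite[Section 4.1]{jss} analyze a fixed-point iteration for equations of the type considered here. At distance $\epsilon$ from the edge, their bound is of order $\epsilon^{-1/2}$ iterations, up to logarithms. We know of no earlier method with a dimension-free logarithmic iteration bound. Nor do we know of a nearly linear time, high-accuracy method for general profiles.

Several of our tools have precedents. Monotone convergence of Newton's method for positive polynomial systems is well known \cite{ekl,poloni,sey}; the rates in \cite{ekl,sey} depend on the dimension and the coefficients. For such systems Newton's method also doubles the number of correct power series coefficients \cite{pss}, and Proposition \ref{prop-newton} is a numerical counterpart of that fact. The ratio in Proposition \ref{prop-bracket} is modeled on solvability criteria for superlinear equations due to Brezis and Cabr\'e \cite{brezis} and Kalton and Verbitsky \cite{kalton}. We apply it to the equation recentered at each iterate. Our long step resembles the doubled Newton step used at singular roots \cite{guo}. Continuation by Taylor series is classical, and \cite{chhaibi} uses Newton continuation for scalar Stieltjes transforms. The map $\cT$ of Lemma \ref{lem-gap} is a form of the saturated self-energy operator of \cite{aek}. The nearly linear running time relies on the linear solvers of \cite{ajss,cohen}.

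\subsection{Outline}

Section \ref{sec-prelim} states the problems, our theorems, and the known results we use. Section \ref{sec-math} analyzes the master equations. Section \ref{sec-algorithms} presents the algorithms and bounds their numbers of steps. Section \ref{sec-cost} bounds the cost of the linear solves.

\section{Preliminaries}
\label{sec-prelim}

\subsection{Setting and problem formulation}

Divide the rows of the $k$-by-$l$ matrix $\N$ into $p$ classes and its columns into $n$ classes. The entries are independent centered Gaussians, with variance $v_{ij}/l$ in row class $i$ and column class $j$. The \emph{variance profile} $V=(v_{ij})$ is any nonzero $p$-by-$n$ matrix with nonnegative entries. As $k,l\to\infty$, we assume that $k/l\to\gamma\in(0,\infty)$, and that the class proportions tend to $\omega_1,\dots,\omega_p>0$ and $\pi_1,\dots,\pi_n>0$.

Let $\mu$ and $\umu$ be the limiting spectral distributions of $\N\N^T$ and $\N^T\N$. Their supports have the same right endpoint, the SSDT $\lambda^*$. Their Stieltjes transforms are
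\begin{align*}
s(\lambda)=\int\frac{d\mu(t)}{t-\lambda},\qquad \s(\lambda)=\int\frac{d\umu(t)}{t-\lambda}.
\end{align*}
The distributions studied in \cite{leeb} are those with $v_{ij}=a_ib_j$. Throughout, $0<\epsilon<1$.

\medskip\noindent
\textbf{Problem 1.} From $V,\omega,\pi,\gamma$, find $\hat\lambda$ with $\lambda^*\le\hat\lambda\le(1+\epsilon)\lambda^*$.

\medskip\noindent
\textbf{Problem 2.} From the same data and $\lambda>\lambda^*$, find $s(\lambda)$, $s'(\lambda)$, $\s(\lambda)$ and $\s'(\lambda)$ with relative error at most $\epsilon$.

\medskip
Put $d=p+n$, and let $\nnz(V)$ be the number of nonzero entries of $V$. We call $V$ \emph{connected} if the bipartite graph with edges $\{(i,j):v_{ij}>0\}$ is connected. We count exact arithmetic operations, comparisons and square roots. Constants in $O(\cdot)$ are absolute unless we say otherwise.

\begin{thm}
\label{thm-main}
The following hold for all $V,\omega,\pi,\gamma$.
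\begin{enumerate}
\item[(i)] Algorithm \ref{alg-edge} solves Problem 1 in at most $\lceil12\ln(8/\epsilon)\rceil$ steps. A step solves three linear systems with a common $d$-by-$d$ matrix. If $V$ is connected, the number of steps is also at most $\log_{3/2}\ln(8/\epsilon)+C$, where $C$ depends on the data but not on $\epsilon$.
\item[(ii)] After $m$ steps, Algorithm \ref{alg-stieltjes} gives the four values in Problem 2 with relative error at most $2(\lambda^*/\lambda)^{2^m-1}$.
\item[(iii)] If $V$ is supplied as the product of a $p$-by-$r$ and an $r$-by-$n$ matrix, $r\le d$, then a step of either algorithm costs $O((p+n)r^2)$ operations.
\item[(iv)] Algorithm \ref{alg-taylor}, with a randomized linear solver, solves Problem 1 in an expected number of operations at most
\begin{align*}
(\nnz(V)+d)\,\log^{O(1)}(2d/\epsilon).
\end{align*}
Its output is always correct.
\end{enumerate}
\end{thm}

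\subsection{Correlated noise}
\label{sec-corr}

In the correlated model $d$ is any positive integer. Let $A_0,A_1,\dots,A_\nu$ be complex $d$-by-$d$ matrices, with $A_0$ Hermitian, and set
\begin{align*}
\eta(Y)=\sum_{j=1}^{\nu}A_j^*YA_j .
\end{align*}
Let $\mathcal F$ be the Hilbert space with an orthonormal basis indexed by the finite words in the letters $1,\dots,\nu$. Let $\Omega$ be the empty word, and let $\ell_j$ be the operator that prefixes the letter $j$. On $\C^d\otimes\mathcal F$ define
\begin{align*}
\Lambda=\sum_{j=1}^{\nu}A_j\otimes\ell_j,\qquad X=A_0+\Lambda+\Lambda^*,\qquad E^*=\max\operatorname{spec}(X).
\end{align*}
We identify a matrix $Y$ with $Y\otimes1$, and a scalar with a multiple of the identity. Since $\ell_i^*\ell_j=\delta_{ij}$, we have $\Lambda^*Y\Lambda=\eta(Y)$. For a $d$-by-$d$ matrix $Z$ with $Z-X$ invertible, let $\cG(Z)$ be the compression of $(Z-X)^{-1}$ to $\C^d\otimes\Omega$.

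Suppose the $A_j$ are Hermitian, and let $W_j$ be independent normalized GUE matrices of growing size. Then $E^*$ is the limit of the top eigenvalue of $A_0\otimes I+\sum_jA_j\otimes W_j$, and $-\operatorname{tr}\cG(E)/d$ is the limiting Stieltjes transform \cite{ht}. Under mild conditions, $E^*$ also approximates the top eigenvalue of $A_0+\sum_j\xi_jA_j$, where the $\xi_j$ are independent standard Gaussians \cite{bcsvh}. Every Hermitian matrix with jointly Gaussian entries has this form. A rectangular noise matrix $\N$ is covered by taking $\left(\begin{smallmatrix}0&\N\\ \N^*&0\end{smallmatrix}\right)$, and its threshold is then $(E^*)^2$. These facts motivate the model; our proofs do not use them.

We write $\|\cdot\|$ for the operator norm, $\preceq$ for the semidefinite order, and $\re Y=(Y+Y^*)/2$. After rescaling, we may and do assume
\begin{align}
\label{eq-normal}
\|A_0\|\le1,\qquad\|\eta(I)\|\le1 .
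\end{align}
Then $\|\Lambda\|\le1$, $\|\eta(Y)\|\le\|Y\|$, and $-1\le E^*\le3$.

\begin{thm}
\label{thm-corr}
Assume \eqref{eq-normal}.
\begin{enumerate}
\item[(i)] Algorithm \ref{alg-taylor} stops after at most $11\lceil\log_2(12/\epsilon)\rceil$ steps. It returns $\hat E\in(E^*,E^*+\epsilon]$, and a piecewise polynomial on $[\hat E,5]$ whose values and derivatives are within $\epsilon$ of those of $\cG$. A step solves $O(\log(2/\epsilon))$ linear systems with a common coefficient operator, each to accuracy $(\epsilon/2)^{O(1)}$.
\item[(ii)] If the $A_j$ are Hermitian, the whole algorithm can be run deterministically with
\begin{align*}
O\big(\epsilon^{-1/4}\log^2(2d/\epsilon)\big)
\end{align*}
evaluations of $\eta$ and sums, products, inversions and Cholesky factorizations of $d$-by-$d$ matrices.
\end{enumerate}
\end{thm}

\subsection{Properties of the Stieltjes transform}

We return to variance profiles. Define
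\begin{align*}
S=\begin{pmatrix}0&V\diag(\pi)\\ \gamma V^T\diag(\omega)&0\end{pmatrix},\qquad z^*=\frac1{\lambda^*}.
\end{align*}
We write $\circ$ for the entrywise product and $\one$ for the vector of ones. Between real vectors or matrices, $\le$ and $<$ are entrywise. The following result is standard; see \cite{girko}, \cite[Theorems 2.4 and 2.5]{hln} and \cite{gram}. It is usually written in the variable $\lambda=1/z$.

\begin{thm}
There are probability measures $\mu_1,\dots,\mu_d$ on $[0,\lambda^*]$, with $\mu=\sum_{i=1}^p\omega_i\mu_i$ and $\umu=\sum_{j=1}^n\pi_j\mu_{p+j}$, such that the functions
\begin{align}
\label{eq-rep}
g_i(z)=\int\frac{z}{1-zt}\,d\mu_i(t),\qquad|z|<z^*,
\end{align}
satisfy the master equations
\begin{align}
\label{eq-master}
g=z\one+g\circ Sg .
\end{align}
\end{thm}

In particular, with $z=1/\lambda$,
\begin{align}
\label{eq-g2s}
s(\lambda)=-\sum_{i=1}^p\omega_ig_i(z),\qquad s'(\lambda)=z^2\sum_{i=1}^p\omega_ig_i'(z).
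\end{align}
The same formulas with $\pi_j$ and $g_{p+j}$ give $\s$ and $\s'$.

\subsection{Linear solvers}

We often use the following elementary fact. If $T\ge0$ and $Tw<w$ for some vector $w>0$, then $T$ has spectral radius less than one.

We also use two iterative solvers. For a positive definite system with condition number $\kappa$, conjugate gradients reduces the error in the energy norm by a factor $\xi$ in $O(\sqrt\kappa\log(2/\xi))$ iterations. The second solver is \cite[Theorem 2]{ajss}, with the algorithm of \cite{cohen} as its subroutine for diagonally dominant systems.

\begin{thm}[\cite{ajss,cohen}]
\label{thm-solver}
Let $T\ge0$ be a $d$-by-$d$ matrix with spectral radius less than $c$. Let $\kappa$ be a given upper bound on $c\|(cI-T)^{-1}\|_1$ and $c\|(cI-T)^{-1}\|_\infty$. For $f\in\R^d$ and $0<\xi<1/2$, a randomized algorithm using $(\nnz(T)+d)\log^{O(1)}(2d\kappa/\xi)$ operations finds, with probability at least $1/2$, a vector $x$ with $\|f-(cI-T)x\|_2\le\xi\|f\|_2$.
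\end{thm}

\section{Mathematical apparatus}
\label{sec-math}

Sections \ref{sec-compare}--\ref{sec-newton} concern variance profiles. Sections \ref{sec-matrix} and \ref{sec-taylor} concern the model of Section \ref{sec-corr}. For $x,y\in\R^d$, put
\begin{align*}
B(x,y)=\tfrac12(x\circ Sy+y\circ Sx),\qquad F(x)=x-B(x,x),\qquad J_x=I-2B(x,\cdot).
\end{align*}
The bilinear map $B$ is symmetric, and is monotone on nonnegative vectors. The master equations read $F(g(z))=z\one$, and
\begin{align}
\label{eq-expand}
F(x+y)=F(x)+J_xy-B(y,y).
\end{align}
Call $x$ \emph{stable} if $x\ge0$ and $2B(x,\cdot)$ has spectral radius less than one. If $x$ is stable and $0\le x'\le x$, then $x'$ is stable, and the Neumann series gives $I\le J_{x'}^{-1}\le J_x^{-1}$.

\subsection{Comparison with $g(z)$}
\label{sec-compare}

\begin{lem}
\label{lem-compare}
Let $z\ge0$.
\begin{enumerate}
\item[(a)] If $x\ge0$ and $F(x)\ge z\one$, then $z\le z^*$. If moreover $z<z^*$, then $g(z)\le x$.
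\item[(b)] If $z<z^*$, $x$ is stable and $F(x)\le z\one$, then $x\le g(z)$.
\item[(c)] If $z<z^*$, then $g=g(z)$ is stable, and
\begin{align}
\label{eq-derivs}
g'=J_g^{-1}\one,\qquad J_g^{-1}B(g',g')=\tfrac12g''\le\frac{g'}{z^*-z}.
\end{align}
\end{enumerate}
\end{lem}

\begin{proof}
(a) The Taylor coefficients of $g$ at $0$ are the moments of the $\mu_i$. They are nonnegative, and the vector series has radius of convergence $z^*$. By \eqref{eq-master}, its partial sums at $z$ satisfy $g^{[0]}=0$ and $g^{[m+1]}\le z\one+B(g^{[m]},g^{[m]})$. By induction they are all at most $x$, so the series converges at $z$.

(b) Let $w=\min(x,g(z))$ and $y=x-w\ge0$. If $y_i>0$, then
\begin{align*}
y_i=x_i-g_i(z)\le B(x,x)_i-B(w,w)_i=B(x+w,y)_i\le2B(x,y)_i .
\end{align*}
Hence $J_xy\le0$. Since $J_x^{-1}\ge0$, we get $y=0$.

(c) Differentiating $F(g)=z\one$ twice gives $J_gg'=\one$ and $J_gg''=2B(g',g')$. By \eqref{eq-rep},
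\begin{align*}
g_i'=\int\frac{d\mu_i(t)}{(1-zt)^2}>0,\qquad\tfrac12g_i''=\int\frac{t\,d\mu_i(t)}{(1-zt)^3}.
\end{align*}
Stability follows from $2B(g,g')=g'-\one<g'$. The inequality holds because $t/(1-zt)\le1/(z^*-z)$ on $[0,\lambda^*]$.
\end{proof}

\subsection{The distance to the threshold}

To a stable $x$ we attach the quantities
\begin{align}
\label{eq-hq}
h=J_x^{-1}\one,\qquad q=J_x^{-1}B(h,h),\qquad K=\max_i\frac{q_i}{h_i},\qquad\uK=\min_i\frac{q_i}{h_i}.
\end{align}
Here $h\ge\one$, and $K>0$ because $q\ge S\one\ne0$. A subscript $+$ denotes the same quantities at a point $x_+$.

\begin{lem}
\label{lem-move}
Let $x$ be stable and let $x_+=x+y$, where $ah\le y\le bh$ and $0\le a\le b<1/(2K)$. Then $x_+$ is stable, and
\begin{align*}
h_+\le\frac{h}{1-2bK},\qquad J_{x_+}^{-1}B(h,h)\le Kh_+,\qquad
\frac{\uK}{(1-2a\uK)^2}\le K_+\le\frac{K}{(1-2bK)^2}.
\end{align*}
\end{lem}

\begin{proof}
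The matrix $T=2J_x^{-1}B(y,\cdot)$ is nonnegative and satisfies $2a\uK h\le Th\le2bKh<h$. So $\Pi=(I-T)^{-1}=\sum_jT^j$ exists and is nonnegative. Since $J_{x_+}=J_x(I-T)$, we have $J_{x_+}^{-1}=\Pi J_x^{-1}\ge0$ and $h_+=\Pi h$. Summing the series gives
\begin{align}
\label{eq-hplus}
\frac{h}{1-2a\uK}\le h_+\le\frac{h}{1-2bK}.
\end{align}
The point $x_+$ is stable because $2B(x_+,h_+)=h_+-\one<h_+$. Next, $J_{x_+}^{-1}B(h,h)=\Pi q$ lies between $\uK h_+$ and $Kh_+$. By \eqref{eq-hplus}, $q_+$ lies between $(1-2a\uK)^{-2}\Pi q$ and $(1-2bK)^{-2}\Pi q$. This gives the bounds on $K_+$.
\end{proof}

We call $(z,x)$ an \emph{admissible pair} if $z\ge0$, $x$ is stable, $F(x)\le z\one$, and the Newton correction
\begin{align}
\label{eq-u}
u=J_x^{-1}(z\one-F(x))
\end{align}
satisfies $u\le h/(16K)$. Note that $u\ge0$, and that $(0,0)$ is admissible. For any real $\tau$ and $c$, equation \eqref{eq-expand} gives
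\begin{align}
\label{eq-residual}
(z+\tau)\one-F(x+y)=B(y,y)-c^2B(h,h),\qquad\text{where }y=u+\tau h+c^2q .
\end{align}

\begin{prop}
\label{prop-bracket}
Every admissible pair satisfies
\begin{align*}
\frac{3}{16K}\le z^*-z\le\frac{6}{5K}.
\end{align*}
\end{prop}

\begin{proof}
Suppose $\tau\ge0$ and $1/(16K)+\tau+Kc^2\le c$. Then the vector $y$ in \eqref{eq-residual} satisfies $0\le y\le ch$, and therefore $F(x+y)\ge(z+\tau)\one$.

Take $\tau=3/(16K)$ and $c=1/(2K)$. Lemma \ref{lem-compare}(a) gives the lower bound. In particular, $z<z^*$.

Now take $\tau=0$ and $c=1/(12K)$. Parts (a) and (b) of Lemma \ref{lem-compare} give $x\le g(z)\le x+h/(12K)$. By Lemma \ref{lem-move} with $x_+=g(z)$, we have $g'(z)\le\frac65h$. Also $J_x^{-1}\le J_{g(z)}^{-1}$, and so $h\le g'(z)$. Using \eqref{eq-derivs},
\begin{align*}
q\le\tfrac12g''(z)\le\frac{g'(z)}{z^*-z}\le\frac{6h}{5(z^*-z)}.
\end{align*}
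This is the upper bound.
\end{proof}

\begin{rmk}
For white noise with $\gamma\le1$, the pair $(0,0)$ has $K=1$, while $z^*=(1+\sqrt\gamma)^{-2}$ takes every value in $[1/4,1)$. So the constants $3/16$ and $6/5$ cannot be improved beyond $1/4$ and $1$.
\end{rmk}

\subsection{Short and long steps}

We next show how to move from one admissible pair to another while covering a fixed fraction of the distance to $z^*$.

\begin{prop}[Short step]
\label{prop-short}
Let $(z,x)$ be admissible and $\tau=1/(10K)$. Then $(z_+,x_+)=(z+\tau,\,x+u+\tau h)$ is admissible.
\end{prop}

\begin{proof}
The increment $y=u+\tau h$ satisfies $0\le y\le h/(6K)$, since $1/16+1/10<1/6$. By Lemma \ref{lem-move}, $x_+$ is stable and $K_+\le9K/4$. By \eqref{eq-residual} with $c=0$,
\begin{align*}
0\le z_+\one-F(x_+)\le\frac{B(h,h)}{36K^2}.
\end{align*}
Applying $J_{x_+}^{-1}$ and Lemma \ref{lem-move} gives $u_+\le h_+/(36K)\le h_+/(16K_+)$.
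\end{proof}

A much longer step is possible when $u$ and $q$ are nearly proportional to $h$. Let $\alpha$ and $\ual$ be the largest and smallest of the ratios $u_i/h_i$, and define the \emph{spread}
\begin{align}
\label{eq-spread}
\sigma=K(\alpha-\ual)+1-\uK/K .
\end{align}

\begin{prop}[Long step]
\label{prop-long}
Let $(z,x)$ be admissible, with $\sigma\le\theta^2$ and $0<\theta\le1/10$. Put
\begin{align*}
a=\frac{1/2-2\theta-\theta^2}{K},\qquad\tau=a-\uK a^2-\ual .
\end{align*}
Then $(z_+,x_+)=(z+\tau,\,x+u+\tau h+a^2q)$ is admissible, $\tau\ge1/(10K)$, and $K_+\ge K/(20\theta^2)$.
\end{prop}

\begin{proof}
Since $0.29\le aK\le1/2$, we have $\tau K\ge aK-(aK)^2-1/16>1/10$.

Let $b=a+\theta^2/K$, so that $1-2bK=4\theta$. The increment $y=u+\tau h+a^2q$ satisfies
\begin{align*}
ah\le y\le\big(a+\alpha-\ual+a^2(K-\uK)\big)h\le(a+\sigma/K)h\le bh .
\end{align*}
By Lemma \ref{lem-move}, $x_+$ is stable and $K_+\le K/(16\theta^2)$. By \eqref{eq-residual} and $a+b\le1/K$,
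\begin{align*}
0\le z_+\one-F(x_+)\le(b^2-a^2)B(h,h)\le\frac{\theta^2}{K^2}B(h,h).
\end{align*}
Hence $u_+\le\theta^2h_+/K\le h_+/(16K_+)$, and the new pair is admissible.

Finally, $\uK\ge(1-\theta^2)K$ gives $1-2a\uK\le4\theta+3\theta^2\le4.3\,\theta$. Lemma \ref{lem-move} then gives $K_+\ge0.99K/(4.3\,\theta)^2\ge K/(20\theta^2)$.
\end{proof}

For a connected profile, the spread is small near the threshold.

\begin{lem}
\label{lem-spread}
Let $V$ be connected and $c>0$. There is a constant $C_0$, depending only on $S$ and $c$, such that $\sigma\le C_0K^{-1/2}$ for every admissible pair with $x\ge c\one$.
\end{lem}

\begin{proof}
In this proof constants may depend on $S$ and $c$. We have $c\one\le x\le g(z)$, so $z>0$. The identity $g\circ(\one-Sg)=z\one$ then gives $Sx\le Sg<\one$. No column of $S$ vanishes, so $x$ is bounded. Thus $x$ lies in a fixed compact set of positive vectors, on which the spectral radius $\rho$ of
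\begin{align*}
T=2B(x,\cdot)=\diag(Sx)+\diag(x)S
\end{align*}
is at most one.

On this set $T$ is irreducible with positive diagonal, hence primitive. Its right and left Perron vectors $v,w$, normalized by $\one^Tv=w^Tv=1$, are positive and continuous in $x$. The matrix $T-\rho vw^T$ has spectral radius less than one. So the second term in
\begin{align*}
J_x^{-1}=\frac{vw^T}{1-\rho}+(I-T+\rho vw^T)^{-1}(I-vw^T)
\end{align*}
is continuous on the compact set, and is bounded. It follows that, uniformly over $f\ge0$,
\begin{align}
\label{eq-rankone}
(J_x^{-1}f)_i=\frac{w^Tf}{1-\rho}\,v_i\,\big(1+O(1-\rho)\big).
\end{align}
In particular $K\le\|B(h,h)\|_\infty=O((1-\rho)^{-2})$.

Since $\sigma\le17/16$ always, we may assume that $K$ is large, and hence that $1-\rho$ is small. Apply \eqref{eq-rankone} to $f=\one$, $B(h,h)$ and $z\one-F(x)$. Every $h_i$ is then of exact order $(1-\rho)^{-1}$, and $K$ is of exact order $(1-\rho)^{-2}$. Moreover $\uK/K=1-O(1-\rho)$ and $\alpha-\ual=O(\alpha(1-\rho))$. As $K\alpha\le1/16$, we obtain $\sigma=O(1-\rho)=O(K^{-1/2})$.
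\end{proof}

\subsection{Newton's method at a fixed $z<z^*$}
\label{sec-newton}

\begin{prop}
\label{prop-newton}
Let $0<z<z^*$ and $\chi=z/z^*$. Define $x_0=0$ and $x_{m+1}=x_m+J_{x_m}^{-1}(z\one-F(x_m))$. Then for all $m\ge0$,
\begin{align*}
(1-\chi^{2^m-1})\,g(z)\le x_m\le g(z),\qquad(1-\chi^{2^m})^2g'(z)\le J_{x_m}^{-1}\one\le g'(z).
\end{align*}
\end{prop}

\begin{proof}
By \eqref{eq-expand},
\begin{align}
F(x_{m+1})&=z\one-B(x_{m+1}-x_m,x_{m+1}-x_m),\label{eq-newtonres}\\
J_{x_m}(g(z)-x_{m+1})&=B(g(z)-x_m,g(z)-x_m).\nonumber
\end{align}
By induction, each $x_m$ is stable, $F(x_m)\le z\one$, and $0\le x_m\le x_{m+1}\le g(z)$. This proves the upper bounds.

Write $Q_m=\chi^{2^m}$, and define $z_m$ by $z^*-z_m=(z^*-z)/(1-Q_m)$. Then $0=z_0<z_1<\dots<z$. We claim that $x_m\ge g(z_m)$, which is clear for $m=0$. Assume it for $m$, and let $y=x_{m+1}-g(z_m)$. Then $y\ge x_{m+1}-x_m\ge0$. So \eqref{eq-expand} and \eqref{eq-newtonres} give
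\begin{align*}
z_m\one+J_{g(z_m)}y-B(y,y)=F(x_{m+1})\ge z\one-B(y,y).
\end{align*}
Hence $y\ge(z-z_m)g'(z_m)$. On the other hand,
\begin{align}
\label{eq-ratio}
\frac{1-z_mt}{1-z't}\le\frac{z^*-z_m}{z^*-z'}\qquad(z_m\le z'<z^*,\ 0\le t\le\lambda^*).
\end{align}
For $z'=z_{m+1}$ the right side is $1+Q_m$. Therefore
\begin{align*}
g_i(z_{m+1})-g_i(z_m)=\int\frac{(z_{m+1}-z_m)\,d\mu_i(t)}{(1-z_{m+1}t)(1-z_mt)}\le(z_{m+1}-z_m)(1+Q_m)\,g_i'(z_m).
\end{align*}
Both $(z_{m+1}-z_m)(1+Q_m)$ and $z-z_m$ equal $(z^*-z)Q_m/(1-Q_m)$. So the last expression is at most $y_i$, which proves the claim.

Now use \eqref{eq-ratio} with $z'=z$. It gives
\begin{align*}
x_m\ge g(z_m)\ge\frac{z_m}{z}(1-Q_m)\,g(z),\qquad J_{x_m}^{-1}\one\ge g'(z_m)\ge(1-Q_m)^2g'(z).
\end{align*}
Since $z_m(1-Q_m)=z-Q_mz^*$, these are the stated lower bounds.
\end{proof}

\subsection{The matrix equation and its Jacobian}
\label{sec-matrix}

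The preceding proofs use that $y\mapsto B(y,y)$ preserves order. This has no direct analogue for matrices, since squaring does not preserve the semidefinite order. For the model of Section \ref{sec-corr} we rely on analyticity instead. For invertible $G$, define
\begin{align*}
\Psi(G)=G^{-1}+\eta(G)+A_0,\qquad\cL_G(W)=G^{-1}WG^{-1}-\eta(W).
\end{align*}
The derivative of $\Psi$ at $G$ is $-\cL_G$. The next lemma collects known facts; part (b) is one half of Lehner's formula \cite{lehner}.

\begin{lem}
\label{lem-basic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $E>E^*$. On the ball $\|Z-E\|<E-E^*$, the map $\cG$ is analytic and $\Psi(\cG(Z))=Z$. On the ball $\|Z-E\|\le E-E^*-c$, $c>0$, it is bounded by $1/c$ and has Lipschitz constant at most $1/c^2$.
\item[(b)] If $G\succ0$, then $X\preceq\Psi(G)$. Hence $E^*\le\lambda_{\max}(\Psi(G))$.
\item[(c)] For $E\ge5$, the map $G\mapsto(E-A_0-\eta(G))^{-1}$ is a contraction of the ball $\|G\|\le1/2$, with constant $1/12$ and fixed point $\cG(E)$.
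\end{enumerate}
\end{lem}

\begin{proof}
(a) Analyticity and the two bounds follow from the Neumann series and the resolvent identity. For each $j$, the compression of $X$ to the words ending in $j$ is a copy of $X$. These copies are coupled only to $\C^d\otimes\Omega$, through $A_j$ at the one-letter word $j$. The Schur complement formula therefore gives $\cG(Z)^{-1}=Z-A_0-\sum_jA_j^*\cG(Z)A_j$.

(b) With $L=G^{1/2}\Lambda G^{1/2}$, expanding the product shows that
\begin{align}
\label{eq-factor}
\Psi(G)-X=G^{-1/2}(1-L)^*(1-L)G^{-1/2}.
\end{align}

(c) On the ball, the map has norm at most $2/7$ and Lipschitz constant at most $(2/7)^2<1/12$. By (a), $\cG(E)$ lies in the ball and is a fixed point.
\end{proof}

\begin{lem}
\label{lem-inverse}
Let $E^*<E\le5$ and $0<100\zeta\le\min(1,E-E^*)$. If $\|G-\cG(E)\|\le\zeta$, then
\begin{align*}
\|G^{-1}\|\le8,\qquad\|\Psi(G)-E\|\le50\zeta,\qquad\cG(\Psi(G))=G .
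\end{align*}
If $G$ is also Hermitian, then $G\succ0$.
\end{lem}

\begin{proof}
We have $\cG(E)\succ0$ and $\cG(E)^{-1}=E-A_0-\eta(\cG(E))\preceq6$. This gives $\|G^{-1}\|\le8$ and the last assertion. It also gives $\|\Psi(G)-E\|\le(6\cdot8+1)\zeta$.

Thus $\cG\circ\Psi$ is analytic on the ball of radius $\zeta$ about $\cG(E)$. Since $\Psi\circ\cG$ is the identity, the derivative of $\cG$ at $E$ is injective, and so invertible. The image of $\cG$ therefore contains a neighborhood of $\cG(E)$, on which $\cG\circ\Psi$ is the identity. By the identity theorem, this holds on the whole ball.
\end{proof}

The next lemma bounds the conditioning of the linear systems we will solve. Only the distance to the edge enters.

\begin{lem}
\label{lem-gap}
In Lemma \ref{lem-inverse}, let $G$ be Hermitian and $E-E^*\ge2\Delta$, where $0<\Delta\le1$.
\begin{enumerate}
\item[(a)] $\cL_G$ is invertible. Its inverse preserves positive semidefiniteness, and $\|\cL_G^{-1}(R)\|\le\|R\|/\Delta^2$.
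\item[(b)] The map $\cT(W)=G^{1/2}\eta(G^{1/2}WG^{1/2})G^{1/2}$ has spectral radius at most $1-\sqrt\Delta/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $Z_0=\Psi(G)$. By Lemma \ref{lem-inverse}, $G=\cG(Z_0)$ and $Z_0-X\succeq(E-E^*)/2\ge\Delta$. Differentiating $\Psi(\cG(Z))=Z$ at $Z_0$ shows that $\cL_G^{-1}(R)$ is the compression of $(Z_0-X)^{-1}R(Z_0-X)^{-1}$. This proves (a).

For (b), note that
\begin{align}
\label{eq-precond}
G^{1/2}\cL_G(G^{1/2}WG^{1/2})G^{1/2}=W-\cT(W).
\end{align}
The matrix $W=G^{-1/2}\cL_G^{-1}(I)G^{-1/2}\succ0$ therefore satisfies $\cT(W)=W-G\preceq cW$ for some $c<1$. Since $\cT$ preserves order, $\|\cT^j(I)\|$ decays geometrically. With $L$ as in \eqref{eq-factor}, we have $\cT^j(Y)=(L^j)^*YL^j$, and so $\|\cT^j\|=\|\cT^j(I)\|=\|L^j\|^2$. Hence $L$ has spectral radius $\beta<1$, and $\cT$ has spectral radius $\beta^2$.

The unitary that multiplies words of length $j$ by $e^{\mathrm ij\vartheta}$ conjugates $L$ to $e^{\mathrm i\vartheta}L$. So the spectrum of $L$ is invariant under rotations, and $\beta$ lies on its boundary. Boundary points of the spectrum are approximate eigenvalues. Take unit vectors $\psi_m$ with $\|(L-\beta)\psi_m\|\to0$, and put $\phi_m=G^{1/2}\psi_m$. By $\|\Lambda\|\le1$ and \eqref{eq-factor},
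\begin{align*}
\Delta\,|\langle\psi_m,L\psi_m\rangle|=\Delta\,|\langle\phi_m,\Lambda\phi_m\rangle|\le\Delta\|\phi_m\|^2\le\langle\phi_m,(Z_0-X)\phi_m\rangle=\|(1-L)\psi_m\|^2 .
\end{align*}
In the limit, $\Delta\beta\le(1-\beta)^2$. If $\beta\ge1/4$, this gives $1-\beta\ge\sqrt\Delta/2$. If $\beta<1/4$, the same bound is trivial. Since $\beta^2\le\beta$, (b) follows.
\end{proof}

Variance profiles are a special case of this model.

\begin{lem}
\label{lem-embed}
Scale $V$ so that $\|S\|_\infty=1$. Take $A_0=0$, and let the $A_j$ be the matrices $\sqrt{S_{ab}}\,e_be_a^T$, $1\le a,b\le d$. Then \eqref{eq-normal} holds, $\eta(\diag x)=\diag(Sx)$, and
\begin{align*}
E^*=\sqrt{\lambda^*}\ge1,\qquad\cG(E)=\diag\big(Eg(E^{-2})\big)\quad\text{for }E>E^*.
\end{align*}
\end{lem}

\begin{proof}
The formula for $\eta$ is immediate, and it gives \eqref{eq-normal}. For $E>\sqrt{\lambda^*}$, the matrix $G_E=\diag(Eg(E^{-2}))$ is positive definite, and $\Psi(G_E)=E$ by \eqref{eq-master}. Lemma \ref{lem-basic}(b) gives $E^*\le\sqrt{\lambda^*}$.

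By Lemma \ref{lem-basic}(c), $G_E=\cG(E)$ for large $E$; that is, $\cG(E)_{ii}=\int E(E^2-t)^{-1}d\mu_i(t)$. The spectral measure of $X$ at $e_i\otimes\Omega$ is therefore the symmetrized law of $\sqrt t$ under $\mu_i$. This gives $E^*\ge\sqrt{\lambda^*}$, and the formula for all $E>E^*$. Finally, the mean of $\mu_i$ is $(S\one)_i$, so $\lambda^*\ge1$.
\end{proof}

\subsection{Continuation with inexact linear solves}
\label{sec-taylor}

Suppose that
\begin{align}
\label{eq-state}
0<\Delta\le1,\quad E^*+2\Delta\le E\le5,\quad0<\zeta\le10^{-6}\Delta^3,\quad G=G^*,\quad\|G-\cG(E)\|\le\zeta .
\end{align}
We construct a polynomial $P(t)=\sum_{j=0}^MG_jt^j$, of degree at most $M=\lceil10\ln(1/\zeta)\rceil$, that approximates $\cG(E-t\Delta)$. Put $G_0=G$, $Y_0=G^{-1}$ and $Z_0=\Psi(G)$. For $j=1,\dots,M$ in turn, set
\begin{align*}
R_1=Z_0-(E-\Delta),\qquad R_j=-Y_0\sum_{i=1}^{j-1}G_iY_{j-i}\quad(j\ge2).
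\end{align*}
Then choose \emph{any} matrix $G_j$ such that
\begin{align}
\label{eq-solve}
\|R_j-\cL_G(G_j)\|\le10^{-M}\zeta^2,
\end{align}
and set $Y_j=-Y_0\sum_{i=1}^{j}G_iY_{j-i}$.

\begin{prop}
\label{prop-taylor}
Under \eqref{eq-state}, the following hold.
\begin{enumerate}
\item[(a)] $\|P(1)-\cG(E-\Delta)\|\le\zeta$, and $\|R_j\|\le300/\Delta$ for every $j$.
\item[(b)] $\|P(t)-\cG(E-t\Delta)\|\le5000\,\zeta/\Delta^2$ for all complex $|t|\le5/4$.
\item[(c)] If $E\ge E^*+6\Delta$, then $H=\re P(4)$ satisfies $H\succ0$ and $\Psi(H)\prec E-3\Delta$.
\end{enumerate}
\end{prop}

\begin{proof}
We first show that $P$ is an exact Taylor polynomial along a slightly perturbed path. Let $D_j=R_j-\cL_G(G_j)$, and define
\begin{align*}
Z(t)=E-t\Delta+(1-t)(Z_0-E)+\sum_{j=1}^MD_jt^j .
\end{align*}
The $Y_j$ are the Taylor coefficients of $P(t)^{-1}$. So for $1\le j\le M$, the $j$th coefficient of $\Psi(P(t))$ is $Y_j+\eta(G_j)$. This equals $D_1-R_1$ for $j=1$, and $D_j$ for $j\ge2$. Hence $\Psi(P(t))$ and $Z(t)$ agree through order $M$ at $t=0$. By Lemma \ref{lem-inverse} with radius $2\zeta$, $\cG\circ\Psi$ is the identity near $G$. Therefore $P$ is the Taylor polynomial of order $M$ of $\cG(Z(t))$.

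By Lemma \ref{lem-inverse}, $\|Z_0-E\|\le50\zeta$. Together with \eqref{eq-solve} and $M5^M\le10^M$, this gives
\begin{align}
\label{eq-path}
\|Z(1)-(E-\Delta)\|\le\zeta^2,\qquad\|Z(t)-(E-t\Delta)\|\le301\zeta\le\Delta/4\quad(|t|\le5).
\end{align}
The choice of $M$ gives $(4/5)^M\le\zeta^2$ and $(5/6)^M\le\zeta$.

For $|t|\le3/2$ we have $\|Z(t)-E\|\le7\Delta/4$. So Lemma \ref{lem-basic}(a) applies with $c=\Delta/4$, and Cauchy's estimate gives $\|G_j\|\le(4/\Delta)(2/3)^j$. The same bound holds for the higher Taylor coefficients of $\cG(Z(t))$. Adding the Taylor remainder to the error caused by \eqref{eq-path}, we obtain
\begin{align*}
\|P(1)-\cG(E-\Delta)\|&\le\frac8\Delta\Big(\frac23\Big)^M+\frac{16\zeta^2}{\Delta^2}\le\frac{24\zeta^2}{\Delta^2}\le\zeta,\\
\|P(t)-\cG(E-t\Delta)\|&\le\frac{20}\Delta\Big(\frac56\Big)^M+\frac{16\cdot301\,\zeta}{\Delta^2}\le\frac{5000\,\zeta}{\Delta^2}\qquad(|t|\le5/4).
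\end{align*}
Since $\|G^{-1}\|\le8$, we also have $\|R_j\|\le65\|G_j\|+1\le300/\Delta$. This proves (a) and (b).

If $E\ge E^*+6\Delta$, the same argument applies on $|t|\le5$ with $c=\Delta/2$. It gives
\begin{align*}
\|P(4)-\cG(E-4\Delta)\|\le\frac8\Delta\Big(\frac45\Big)^M+\frac{4\cdot301\,\zeta}{\Delta^2}\le\frac{\Delta}{100}.
\end{align*}
The same bound holds for $H$, because $\cG(E-4\Delta)$ is Hermitian. Lemma \ref{lem-inverse} at $E-4\Delta$, with radius $\Delta/100$, gives $H\succ0$ and $\Psi(H)\preceq E-7\Delta/2$.
\end{proof}

\section{Algorithms}
\label{sec-algorithms}

\subsection{Computation of the threshold $\lambda^*$}

Algorithm \ref{alg-edge} starts at the pair $(0,0)$ and takes a long step whenever one is allowed. Proposition \ref{prop-bracket} supplies its stopping rule. It has no inner iterations.

\begin{algorithm}[ht]
\caption{The threshold of a variance profile.}
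\label{alg-edge}
\begin{algorithmic}[1]
\State \textbf{Input:} $S$ and $\epsilon$
\State \textbf{Initialize:} $z=0$, $x=0$
\State \textbf{Solve:} compute $h,q,u,K,\sigma$ from \eqref{eq-hq}, \eqref{eq-u} and \eqref{eq-spread}
\State \textbf{Test:} if $6/(5K)\le\epsilon z$, output $\hat\lambda=1/z$ and stop
\State \textbf{Step:} let $\theta=\max(\sigma,\epsilon)^{1/2}$; if $\theta\le1/10$, update $(z,x)$ by Proposition \ref{prop-long}, and otherwise by Proposition \ref{prop-short}; return to line 3
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm-main}(i)]
All pairs visited are admissible. When the algorithm stops, Proposition \ref{prop-bracket} gives $z\le z^*\le(1+\epsilon)z$, so the output is correct.

Every step has $\tau\ge1/(10K)\ge(z^*-z)/12$. After $m$ steps, therefore,
\begin{align}
\label{eq-linear}
z^*-z\le(11/12)^mz^*\le e^{-m/12}z^* .
\end{align}
Once $z^*-z\le\epsilon z^*/8$, we have $z\ge7z^*/8$, and
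\begin{align*}
\frac6{5K}\le\frac{32}5(z^*-z)\le\frac45\epsilon z^*\le\epsilon z .
\end{align*}
So the algorithm stops within $\lceil12\ln(8/\epsilon)\rceil$ steps.

Now let $V$ be connected, and allow constants to depend on $S$. We may assume $\epsilon\le1/100$. The vectors $x$ increase, and after the first step $x\ge\one/(10\|S\|_\infty)$. So Lemma \ref{lem-spread} applies from then on. By \eqref{eq-linear} and Proposition \ref{prop-bracket}, $K\ge3e^{m/12}/(16z^*)$. After a bounded number of steps, then, every step is long and $\kappa=K/(20C_0)^2$ is at least $2$.

By Proposition \ref{prop-long}, each later step gives either $\kappa_+\ge\kappa/(20\epsilon)$, when $\theta^2=\epsilon$, or $\kappa_+\ge\kappa^{3/2}$, when $\theta^2=\sigma$. Within $\log_{3/2}\ln(8/\epsilon)+O(1)$ steps we thus reach $\kappa\ge1/(10\epsilon)$, and hence $z^*-z=O(\epsilon)$. Each step reduces $z^*-z$ by at least the factor $11/12$, so $O(1)$ further steps suffice.
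\end{proof}

\subsection{Evaluation of $s(\lambda)$ and $s'(\lambda)$}

\begin{algorithm}[ht]
\caption{The Stieltjes transforms of a variance profile.}
\label{alg-stieltjes}
\begin{algorithmic}[1]
\State \textbf{Input:} $S$, $\omega$, $\pi$, a point $\lambda>\lambda^*$, and a number of steps $m$
\State \textbf{Initialize:} $z=1/\lambda$, $x=0$
\State \textbf{Newton:} repeat $x\leftarrow x+J_x^{-1}(z\one-F(x))$ a total of $m$ times
\State \textbf{Output:} \eqref{eq-g2s} and its analogue for $\s$, with $x$ in place of $g$ and $J_x^{-1}\one$ in place of $g'$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm-main}(ii)]
By Proposition \ref{prop-newton}, each entry of $g$ and $g'$ is computed with relative error at most $2\chi^{2^m-1}$, where $\chi=\lambda^*/\lambda$. Each output is a combination of these positive entries with coefficients of one sign.
\end{proof}

Algorithm \ref{alg-stieltjes} thus solves Problem 2 with
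\begin{align*}
m=\left\lceil\log_2\left(1+\frac{\ln(2/\epsilon)}{\ln(\lambda/\lambda^*)}\right)\right\rceil .
\end{align*}
In this formula $\lambda^*$ may be replaced by any upper bound $\hat\lambda<\lambda$, such as one from Algorithm \ref{alg-edge}.

\subsection{Computation of the edge $E^*$}

Algorithm \ref{alg-taylor} evaluates one polynomial at two points. The value at $t=4$ tests whether the edge is still far away. If so, the value at $t=1$ becomes the next iterate.

\begin{algorithm}[ht]
\caption{The edge and the transform $\cG$, with inexact linear solves.}
\label{alg-taylor}
\begin{algorithmic}[1]
\State \textbf{Input:} $A_0$ and $\eta$ satisfying \eqref{eq-normal}, and $\epsilon$
\State \textbf{Initialize:} $E=5$, $\Delta=1$, $\zeta=10^{-10}\epsilon^4$, $G=0$; apply $G\leftarrow(5-A_0-\eta(G))^{-1}$ a total of $\lceil\ln(1/\zeta)\rceil$ times
\While{$12\Delta>\epsilon$}
\State compute $P$ as in Section \ref{sec-taylor}, and let $H=\re P(4)$
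\If{$H\succ0$ and $\Psi(H)\prec E-3\Delta$}
\State store $E'\mapsto P((E-E')/\Delta)$ on $[E-\Delta,E]$; set $G\leftarrow\re P(1)$, $E\leftarrow E-\Delta$
\Else
\State $\Delta\leftarrow\Delta/2$
\EndIf
\EndWhile
\State \textbf{Output:} $\hat E=E$ and the stored polynomials
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm-corr}(i)]
We show that the following relations always hold:
\begin{align*}
2\Delta\le E-E^*\le12\Delta,\qquad G=G^*,\qquad\|G-\cG(E)\|\le\zeta .
\end{align*}
They hold initially, by $-1\le E^*\le3$ and Lemma \ref{lem-basic}(c). Inside the loop $\Delta>\epsilon/12$, so $\zeta\le10^{-6}\Delta^3$ and they imply \eqref{eq-state}.

If the test succeeds, Lemma \ref{lem-basic}(b) gives $E-E^*>3\Delta$. The relations then persist, by Proposition \ref{prop-taylor}(a). If the test fails, Proposition \ref{prop-taylor}(c) gives $E-E^*<6\Delta$. The relations then persist when $\Delta$ is halved.

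It follows that $0<\hat E-E^*\le\epsilon$. For each value of $\Delta$ there are at most ten successes and one failure, and the loop uses $\lceil\log_2(12/\epsilon)\rceil$ values of $\Delta$. A step solves the $M=O(\log(2/\epsilon))$ systems \eqref{eq-solve}, with tolerance $10^{-M}\zeta^2=(\epsilon/2)^{O(1)}$.

The stored intervals cover $[\hat E,5]$. Apply Proposition \ref{prop-taylor}(b), and Cauchy's estimate on discs of radius $1/4$ about $t\in[0,1]$. The errors in $\cG$ and in its derivative are then at most $20000\,\zeta/\Delta^3\le\epsilon$.
\end{proof}

\begin{rmk}
Take traces of the stored coefficients, or for a variance profile the weighted sums given by \eqref{eq-g2s} and Lemma \ref{lem-embed}. Each later evaluation of the Stieltjes transform or its derivative on the covered range then costs $O(\log(2/\epsilon))$ operations, in any dimension.
\end{rmk}

\section{Cost of the linear solves}
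\label{sec-cost}

\subsection{Profiles of low rank}

\begin{proof}[Proof of Theorem \ref{thm-main}(iii)]
The factorization of $V$ gives a factorization of $S$ with inner dimension $2r$. So a product with $S$ costs $O(dr)$ operations. We have
\begin{align*}
J_x=\diag(\one-Sx)-\diag(x)S .
\end{align*}
For stable $x$ the first term is invertible, because the diagonal entries $(Sx)_i$ of the nonnegative matrix $2B(x,\cdot)$ are at most its spectral radius. The Woodbury formula then solves a system in $J_x$ in $O(dr^2)$ operations.
\end{proof}

\subsection{Arbitrary profiles}

\begin{proof}[Proof of Theorem \ref{thm-main}(iv)]
The threshold is proportional to the scale of $V$, so we may assume $\|S\|_\infty=1$. Run Algorithm \ref{alg-taylor} on the model of Lemma \ref{lem-embed}, with accuracy $\epsilon/3$. Since $E^*\ge1$, the number $\hat\lambda=\hat E^2$ solves Problem 1.

All matrices in the algorithm can be taken real and diagonal. Apart from the solves, each matrix operation then costs $O(\nnz(V)+d)$, and there are $O(\log^3(2/\epsilon))$ of them. On diagonal matrices, $\cL_G$ acts as the $d$-by-$d$ matrix
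\begin{align*}
G^{-2}-S=64I-T,
\end{align*}
where $T\ge0$ by Lemma \ref{lem-inverse}. By Lemma \ref{lem-gap}(a), its inverse is nonnegative, with $\infty$-norm at most $\Delta^{-2}$ and hence $1$-norm at most $d\Delta^{-2}$. The positive vector $w=(64I-T)^{-1}\one$ satisfies $Tw<64w$, so $T$ has spectral radius less than $64$.

Theorem \ref{thm-solver} therefore applies with $\kappa=64d/\Delta^2=O(d/\epsilon^2)$. Since $\|R_j\|\le300/\Delta$, a relative tolerance $\xi=(\epsilon/2d)^{O(1)}$ ensures \eqref{eq-solve}. We check \eqref{eq-solve} after each call and repeat the call if it fails, which takes at most two calls on average. There are $O(\log^2(2/\epsilon))$ systems in all, and the bound follows.
\end{proof}

\subsection{Correlated noise}

\begin{proof}[Proof of Theorem \ref{thm-corr}(ii)]
When the $A_j$ are Hermitian, $\eta$ and $\cT$ are self-adjoint for the Hilbert--Schmidt inner product. By Lemma \ref{lem-gap}(b), $1-\cT$ is positive definite, with condition number at most $4/\sqrt\Delta$. By \eqref{eq-precond}, conjugate gradients for $1-\cT$ is equivalent to conjugate gradients for $\cL_G$ with the preconditioning map $R\mapsto GRG$. In the latter form, an iteration needs one evaluation of $\eta$ and $O(1)$ matrix operations.

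We have $1/8\preceq G\preceq1/\Delta$ and $\|R_j\|\le300/\Delta$. Passing between the energy norm and the norm in \eqref{eq-solve} therefore loses only a factor $(2d/\epsilon)^{O(1)}$. So each system takes $O(\Delta^{-1/4}\log(2d/\epsilon))$ iterations. There are $O(\log(2/\epsilon))$ systems for each $\Delta=1,\frac12,\frac14,\dots$ exceeding $\epsilon/12$. Summing the geometric series gives the stated bound. Forming the $R_j$ and $Y_j$ and performing the tests takes $O(\log^3(2/\epsilon))$ further matrix operations, which is within the same bound.
\end{proof}

\section{Conclusion}

The spectral signal detection threshold can be computed quickly without separability. For any variance profile, the number of steps is bounded in terms of the accuracy alone, and the total work can be made nearly linear in the input. A dimension-free bound on the number of steps also holds for correlated Gaussian noise.

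Our bounds are for exact arithmetic, apart from the errors allowed in \eqref{eq-solve}, and we report no numerical experiments. The order of convergence we prove for Algorithm \ref{alg-edge} on connected profiles is $3/2$, compared with $2$ for the iterations of \cite{leeb}, and our bound on the onset of this rate depends on the data. We do not know whether $O(\log\log(1/\epsilon))$ steps can suffice uniformly over all profiles.

\begin{thebibliography}{99}

\bibitem{ajss} A.~Ahmadinejad, A.~Jambulapati, A.~Saberi and A.~Sidford. Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. \emph{SODA}, 2019. arXiv:1810.02348.

\bibitem{aek} O.~Ajanki, L.~Erd\H{o}s and T.~Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173, 2019.

\bibitem{gram} J.~Alt, L.~Erd\H{o}s and T.~Kr\"uger. Local law for random Gram matrices. \emph{Electron. J. Probab.} 22, 2017.

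\bibitem{bcsvh} A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453, 2024.

\bibitem{bgn} F.~Benaych-Georges and R.~R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 2012.

\bibitem{brezis} H.~Brezis and X.~Cabr\'e. Some simple nonlinear PDE's without solutions. \emph{Boll. Unione Mat. Ital.} (8) 1-B, 1998.

\bibitem{cheliotis} D.~Cheliotis and M.~Louvaris. The limit of the operator norm for random matrices with a variance profile. arXiv:2404.13795, 2024.

\bibitem{chhaibi} R.~Chhaibi, T.~Daouda and E.~Kahn. Free probability for predicting the performance of feed-forward fully connected neural networks. arXiv:2111.00841, 2021.

\bibitem{cohen} M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao and A.~Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. \emph{FOCS}, 2018.

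\bibitem{dobriban} E.~Dobriban. Efficient computation of limit spectra of sample covariance matrices. \emph{Random Matrices Theory Appl.} 4, 2015.

\bibitem{dobribanowen} E.~Dobriban and A.~B. Owen. Deterministic parallel analysis: an improved method for selecting factors and principal components. \emph{J. R. Stat. Soc. Ser. B} 81, 2019.

\bibitem{erdosmuhl} L.~Erd\H{o}s and P.~M\"uhlbacher. Bounds on the norm of Wigner-type random matrices. arXiv:1802.05175, 2018.

\bibitem{ekl} J.~Esparza, S.~Kiefer and M.~Luttenberger. Computing the least fixed point of positive polynomial systems. \emph{SIAM J. Comput.} 39, 2010.

\bibitem{girko} V.~L. Girko. \emph{Theory of Stochastic Canonical Equations}, Vol.~I. Kluwer, 2001.

\bibitem{guo} C.-H. Guo and P.~Lancaster. Analysis and modification of Newton's method for algebraic Riccati equations. \emph{Math. Comp.} 67, 1998.

\bibitem{ht} U.~Haagerup and S.~Thorbj{\o}rnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. \emph{Ann. of Math.} 162, 2005.

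\bibitem{hln} W.~Hachem, P.~Loubaton and J.~Najim. Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.} 17, 2007.

\bibitem{jss} A.~Jadbabaie, A.~Saberi and S.~Sra. Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

\bibitem{johnstone} I.~M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.} 29, 2001.

\bibitem{kalton} N.~J. Kalton and I.~E. Verbitsky. Nonlinear equations and weighted norm inequalities. \emph{Trans. Amer. Math. Soc.} 351, 1999.

\bibitem{kunisky} D.~Kunisky. Lehner's operator norm formulas, semidefinite programming, and spiked matrix models. arXiv:2606.14687, 2026.

\bibitem{leeb} W.~Leeb. Rapid evaluation of the spectral signal detection threshold and Stieltjes transform. \emph{Adv. Comput. Math.} 47, 2021. arXiv:1904.11665.

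\bibitem{lehner} F.~Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 1999.

\bibitem{optshrink} R.~R. Nadakuditi. OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage. \emph{IEEE Trans. Inform. Theory} 60, 2014.

\bibitem{pvh} E.~Parmaksiz and R.~van Handel. Computing extreme singular values of free operators. arXiv:2510.23987, 2025.

\bibitem{pss} C.~Pivoteau, B.~Salvy and M.~Soria. Algorithms for combinatorial structures: well-founded systems and Newton iterations. \emph{J. Combin. Theory Ser. A} 119, 2012. arXiv:1109.2688.

\bibitem{poloni} F.~Poloni. Quadratic vector equations. \emph{Linear Algebra Appl.} 438, 2013.

\bibitem{sey} A.~Stewart, K.~Etessami and M.~Yannakakis. Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. \emph{J. ACM} 62, 2015.

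\end{thebibliography}

\end{document}
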